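# A Sharp Bound on the Acceleration due to Inertia in the Parallel Proximal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parallel inertial proximal algorithm of Pesquet and Pustelnik gives each operator in a sum a weight and an inertia parameter $\varepsilon_i$. We determine how much faster it can be than its best tuned version without inertia. Parameters are constant and computations are exact. Speed is measured by the number $N$ of iterations needed to halve the distance to the fixed points, from any start, in the natural norm of the iteration. Let $\lambda\in\,]0,2]$ be the relaxation parameter, and let $\overline v$ and $\underline v$ be the largest and smallest of the numbers $\lambda(1+\lambda\varepsilon_i/(1-\varepsilon_i))^{-1/2}$. For arbitrary maximally monotone operators, the algorithm without inertia and with rescaled weights needs at most $C(1+\overline vN+(\overline v-\underline v)^2N^2)$ iterations, where $C$ is absolute. For $\lambda<2$ and large $N$, linearly constrained convex quadratic problems attain this bound up to an absolute factor, however the algorithm without inertia is tuned. Equal inertia parameters thus gain at most a constant factor. For $\lambda<2$, any unequal ones reduce the iteration count to the order of its square root on a family of problems in two variables.

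**Keywords:** Monotone operators, Douglas-Rachford algorithm, inertia, proximal ADMM, iteration complexity.

**Mathematical Subject Classifications:** 47H05, 65K10, 68W10, 90C25.

## 1 Introduction

Several splitting methods solve the problem

$$\text{find } y\in E\quad\text{such that}\quad 0\in\sum_{i=1}^m L_i^*A_i(L_iy)+E^\perp \tag{1.1}$$

by alternating $m$ parallel resolvent steps with one least-squares step. Here $E$ is a closed subspace of a real Hilbert space $\mathcal G$, $L_i\colon\mathcal G\to\mathcal H_i$ is linear and bounded, and $A_i$ is maximally monotone on a real Hilbert space $\mathcal H_i$. When $A_i=\partial f_i$, a solution minimizes $\sum_if_i\circ L_i$ over $E$. Two such methods are the parallel proximal algorithm (PPXA) [4] and the simultaneous direction method of multipliers (SDMM) [19].

Pesquet and Pustelnik [17] unified them in the algorithm now called PPXA+. Besides weights $\omega_i$ and a relaxation parameter $\lambda$, it has one inertia parameter $\varepsilon_i$ per operator, which feeds each resolvent with part of its previous output. They proved convergence and reported an experiment in which inertia improves the convergence profile.

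These inertial terms are also proximal terms of the kind used in the alternating direction method of multipliers (ADMM) [6]. There, the usual advice is to keep them as small as possible [8], or even to make them indefinite [14]. Rate bounds in their presence are given in [1, 5, 11], and optimal tuning in their absence is studied in [9, 10]. Such bounds do not tell whether, on a given problem, inertia can achieve something that no choice of weights and relaxation achieves. We know of no earlier answer to this question. (Extrapolation of the governing sequence, also called inertia, is a different mechanism; see [18].)

Let $N$ be the halving time of PPXA+, defined in Section 2. Let $N_0$ be the smallest halving time without inertia on the same problem, over all weights and relaxation parameters. We prove that

$$N_0\le C\big(1+\overline vN+(\overline v-\underline v)^2N^2\big),\qquad v_i=\lambda\Big(1+\frac{\lambda\varepsilon_i}{1-\varepsilon_i}\Big)^{-1/2}, \tag{1.2}$$

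where $\overline v=\max_iv_i$, $\underline v=\min_iv_i$, and $C$ is absolute. For every $\lambda<2$, all inertia parameters and all large $N$, this is optimal up to an absolute factor.

The number $v_i$ is the speed at which block $i$ carries slow oscillations. Without inertia, two blocks may oscillate at the same frequency for all weights. A cost which depends on one linear combination of them then leaves another combination almost undamped. Unequal inertia parameters separate the two frequencies. A similar benefit of breaking a symmetry is known in control theory as mistuning [2].

Section 2 fixes the notation. Section 3 relates the algorithm to Spingarn's partial inverse. Section 4 proves (1.2), and Section 5 proves its optimality. Section 6 draws the consequences for PPXA and ADMM.

## 2 Notation

Throughout, we assume that (1.1) has a solution and that $D=L(E)$ is closed, where $Ly=(L_1y,\dots,L_my)$. Given $\omega\in\,]0,+\infty[^m$, the space $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_m$ carries the scalar product $\langle x\mid x'\rangle=\sum_i\omega_i\langle x_i\mid x_i'\rangle_i$. Let $P$ be the orthogonal projection onto $D$, and set

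$$P^\perp=\mathrm{Id}-P,\qquad \boldsymbol A=(A_1/\omega_1)\times\dots\times(A_m/\omega_m).$$

For a positive semidefinite operator $S$, we write $\|x\|_S=\langle Sx\mid x\rangle^{1/2}$ and denote the associated distance by $d_S$. The resolvent of $A$ is $J_A$, and the indicator function of a set $V$ is $\iota_V$.

For $\varepsilon\in[0,1[^m$ and $\lambda\in\,]0,2]$, the algorithm is

$$
\begin{array}{l}
\text{Initialization}\\
\left\lfloor\ t_0\in\mathcal H,\ p_{-1}\in\mathcal H\right.\\
\text{For } n=0,1,\ldots\\
\left\lfloor\begin{array}{l}
\text{For } i=1,\ldots,m\\
\quad\left\lfloor\ p_{i,n}=J_{(1-\varepsilon_i)A_i/\omega_i}\big((1-\varepsilon_i)t_{i,n}+\varepsilon_ip_{i,n-1}\big)\right.\\
t_{n+1}=t_n+\lambda\big(P(2p_n-t_n)-p_n\big).
\end{array}\right.
\end{array}\tag{2.1}
$$

This is [17, Algorithm (4.8)] with constant relaxation and no errors. As in [17, Section 5], $A_i$ is divided by $\omega_i$, so that the problem does not depend on the weights. The step size of [17] amounts to a common factor in the weights.

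Set

$$\delta_i=\frac{\varepsilon_i}{1-\varepsilon_i},\qquad\sigma_i=\sqrt{1+\lambda\delta_i},\qquad v_i=\frac\lambda{\sigma_i},\qquad\Delta=\operatorname{diag}(\delta_i\,\mathrm{Id}).$$

An overline denotes a maximum over $i$ and an underline a minimum. In particular, $\overline v=\lambda/\underline\sigma$.

Let $U$ map the state $(t_n,p_{n-1})$ to $(t_{n+1},p_n)$. As in [17, Lemma 3.2(iii)], states are measured by

$$\nu(t,q)=\big(\|t\|^2+\lambda\|q\|_\Delta^2\big)^{1/2}.$$

We identify states whose difference has $\nu=0$. This only discards components which (2.1) never reads.

The partial inverse [21] of $\boldsymbol A$ is the operator $M$ with graph

$$\operatorname{gra}M=\{(Pp+P^\perp u,\ Pu+P^\perp p)\mid u\in\boldsymbol Ap\}.$$

It is monotone, since this linear change of variables preserves $\langle p\mid u\rangle$. The set $Z=\operatorname{zer}M$ is nonempty because (1.1) has a solution. The fixed points of $U$ are the states $Iz=(z,Pz)$ with $z\in Z$.

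**Definition 2.1** The *halving time* $N(\omega,\varepsilon,\lambda)$ is the least integer $N\ge1$ such that

$$d_\nu(U^Nx,IZ)\le\tfrac12\,d_\nu(x,IZ)\quad\text{for every state }x,$$

or $+\infty$ if there is none. We set $N_0=\min\{N(\omega',0,\mu)\mid\omega'\in\,]0,+\infty[^m,\ \mu\in\,]0,2]\}$.

## 3 The inertial algorithm and the partial inverse

Define

$$Q=\mathrm{Id}+\lambda P\Delta P,\qquad\pi(t,q)=Q^{-1}(t+\lambda P\Delta q).$$

Then $\nu(Iz)=\|z\|_Q$, and $\pi$ is the adjoint of the isometry $I$. Hence $\pi Iz=z$ and $\|\pi x\|_Q\le\nu(x)$.

Given a state $x=(t,q)$, write $Ux=(t+\lambda r,p)$ and set

$$d=p-q,\qquad u=t-p-\Delta d,\qquad z=Pp+P^\perp u,\qquad w=Pu+P^\perp p. \tag{3.1}$$

The resolvent step in (2.1) says exactly that $u\in\boldsymbol Ap$, that is, $w\in Mz$. The last step gives

$$r=-P(u+\Delta d)-P^\perp p=-w-P\Delta d. \tag{3.2}$$

The residual of $x$ is

$$\rho(x)=\nu(Ux-x)/\lambda=\big(\|r\|^2+\|d\|_\Delta^2/\lambda\big)^{1/2}.$$

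The next lemma shows that $\pi x$ makes an extragradient step for $M$ in the metric $Q$, in the spirit of [1, 20]. Its first item is an equality form of [17, Lemma 3.2(iii)].

**Lemma 3.1** *The following hold.*

(i) *For two states $x$ and $x'$,*

$$\nu(Ux-Ux')^2=\nu(x-x')^2-\lambda(2-\lambda)\|r-r'\|^2-\lambda\|d-d'\|_\Delta^2-2\lambda\langle u-u'\mid p-p'\rangle. \tag{3.3}$$

*In particular, $U$ is nonexpansive and $\rho(Ux)\le\rho(x)$.*

(ii) *$Q\pi(Ux-x)=-\lambda w$ and $\|w\|_{Q^{-1}}\le\rho(x)$.*

(iii) *Every $x'$ in the segment $[x,Ux]$ satisfies $\nu(x'-Iz)\le3\overline\sigma\rho(x)$.*

(iv) *Every triple $(z,w,d)$ with $w\in Mz$ and $d\in\mathcal H$ arises from a state $x$. If $d=-\lambda Q^{-1}Pw$, then $\rho(x)=\|w\|_{Q^{-1}}$.*

*Proof.*

(i) Since $t=p+u+\Delta d$, (3.2) gives $\langle t\mid r\rangle=-\|r\|^2-\langle p\mid u+\Delta d\rangle$. Therefore

$$
\begin{aligned}
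\nu(Ux)^2-\nu(x)^2&=2\lambda\langle t\mid r\rangle+\lambda^2\|r\|^2+2\lambda\langle\Delta d\mid p\rangle-\lambda\|d\|_\Delta^2\\
&=-\lambda(2-\lambda)\|r\|^2-\lambda\|d\|_\Delta^2-2\lambda\langle u\mid p\rangle.
\end{aligned}
$$

Only linear relations were used, so the same computation applies to differences.

(ii) We have $Q\pi(\lambda r,d)=\lambda(r+P\Delta d)=-\lambda w$. The bound follows from $\|\pi\,\cdot\|_Q\le\nu$.

(iii) Write $x'=x+\phi(\lambda r,d)$ with $\phi\in[0,1]$. By (3.1) and (3.2),

$$x'-Iz=\big((\phi\lambda-1)r,\ (\phi-1)d\big)+\big(P^\perp\Delta d,\ -P^\perp r\big). \tag{3.4}$$

The first term has $\nu^2\le\|r\|^2+\lambda\|d\|_\Delta^2\le4\rho(x)^2$. The second has $\nu^2\le\overline\delta\|d\|_\Delta^2+\lambda\overline\delta\|r\|^2\le\overline\sigma^2\rho(x)^2$. Finally, $2+\overline\sigma\le3\overline\sigma$.

(iv) Take $p=Pz+P^\perp w$, $u=Pw+P^\perp z$ and $x=(p+u+\Delta d,\ p-d)$. For the stated $d$, (3.2) gives $r=-Q^{-1}w$ and $d=\lambda Pr$. Hence $\rho(x)^2=\langle Qr\mid r\rangle=\|w\|^2_{Q^{-1}}$. □

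Without inertia and with $\lambda=1$, (2.1) is a proximal point algorithm [7, 21]. We need this fact for rescaled weights.

**Lemma 3.2** *Let $\sigma>0$ and $Q_0=\sigma^2P+P^\perp$. Let $(t_k)$ be generated with the parameters $(\sigma\omega,0,1)$. Set $\widetilde z_k=Pt_k+\sigma P^\perp t_k$ and $R=d_{Q_0}(\widetilde z_0,Z)$.*

(i) *The distance which defines $N(\sigma\omega,0,1)$ is a constant multiple of $d_{Q_0}(\widetilde z_k,Z)$, and it is nonincreasing in $k$.*

(ii) *For $j\ge k\ge1$,*

$$\widetilde w_j:=\sigma^{-1}Q_0(\widetilde z_{j-1}-\widetilde z_j)\in M\widetilde z_j,\qquad\|\widetilde w_j\|_{Q_0^{-1}}\le\frac R{\sigma\sqrt k}.$$

*Proof.* Rescaling the weights keeps $P$ and replaces $\boldsymbol A$ by $\boldsymbol A/\sigma$. So $t_{j-1}=p+u/\sigma$ and $t_j=Pp+P^\perp u/\sigma$ for some $u\in\boldsymbol Ap$. This gives $\widetilde z_j=Pp+P^\perp u$ and $\widetilde w_j=Pu+P^\perp p$.

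The map $t\mapsto\widetilde z$ sends the fixed points onto $Z$ and satisfies $\|\widetilde z\|_{Q_0}=\sigma\|t\|$. By (3.3), the numbers $s_j=\|\widetilde z_j-\widetilde z_{j-1}\|_{Q_0}=\sigma\|\widetilde w_j\|_{Q_0^{-1}}$ are nonincreasing, and

$$d_{Q_0}(\widetilde z_j,Z)^2+s_j^2\le d_{Q_0}(\widetilde z_{j-1},Z)^2.$$

Summing yields $ks_k^2\le R^2$. □

## 4 Upper bounds for maximally monotone operators

In this section, $N=N(\omega,\varepsilon,\lambda)$ is assumed finite. The first bound rests on the known link between linear convergence and error bounds (see [15]).

**Proposition 4.1** *We have $N(\underline\sigma\omega,0,1)\le\lceil4(3+2\overline vN)^2\rceil$.*

*Proof.* Apply Lemma 3.2 with $\sigma=\underline\sigma$, fix $k\ge1$, and let $(z,w)=(\widetilde z_k,\widetilde w_k)$. Take the state $x$ of Lemma 3.1(iv) with

$$d=-\lambda\underline\delta\,\sigma^{-2}\Delta^{-1}Pw,$$

or with $d=0$ if $\underline\delta=0$. Then $\Delta d\in D$, $r=-Q_0^{-1}w$, and $\|d\|_\Delta^2\le\lambda^2\underline\delta\,\sigma^{-4}\|Pw\|^2$. Hence

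$$\rho(x)\le\|w\|_{Q_0^{-1}}\le R/(\sigma\sqrt k).$$

Since $\nu(U^Nx-x)\le N\lambda\rho(x)$, the definition of $N$ gives $d_\nu(x,IZ)\le2N\lambda\rho(x)$.

Let $\nu_0\le\nu$ be obtained by replacing $\Delta$ with $\underline\delta\,\mathrm{Id}$, so that $\nu_0(I\,\cdot)=\|\cdot\|_{Q_0}$. As $P^\perp\Delta d=0$, (3.4) yields $\nu_0(x-Iz)\le3\sigma\rho(x)$. Consequently,

$$d_{Q_0}(\widetilde z_k,Z)\le(3\sigma+2N\lambda)\rho(x)\le(3+2\overline vN)R/\sqrt k.$$

This is at most $R/2$ for $k=\lceil4(3+2\overline vN)^2\rceil$. □

The square can be removed when $Q$ is nearly scalar on $D$, because the two algorithms then follow nearly the same curve. We compare their interpolants, as in the error analysis of implicit schemes for monotone evolution equations [12, 16].

**Proposition 4.2** *Let $\sigma\ge1$ and $\kappa\in[1,2]$ satisfy $\kappa\sigma\le\overline\sigma$ and*

$$(\forall p\in D)\qquad\sigma\|p\|\le\|p\|_Q\le\kappa\sigma\|p\|.$$

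*Set $\chi=\overline\sigma/\sigma$ and $h=\lambda N/\sigma$. Then*

$$N(\sigma\omega,0,1)\le16000\,\big(\chi^2+\chi h+(\kappa-1)^2h^2\big).$$

*Proof.* We use the notation of Lemma 3.2. By assumption, $Q_0\preceq Q\preceq\kappa^2Q_0$. Fix $k\ge1$ and set $\rho=R/(\sigma\sqrt k)$. Lemma 3.1(iv) provides a state $x_0$ with $(z,w)=(\widetilde z_k,\widetilde w_k)$ and $\rho(x_0)\le\rho$. Its iterates $x_n=U^nx_0$ also satisfy $\rho(x_n)\le\rho$.

Let $\xi$ and $\zeta$ be the piecewise affine curves with nodes

$$\xi(n\lambda)=\pi x_n,\qquad\zeta(j\sigma)=\widetilde z_{k+j}\qquad(n,j\in\mathbb N).$$

By Lemma 3.1(ii)–(iii) and Lemma 3.2(ii), at almost every time there are $(z,w)$ and $(\widetilde z,\widetilde w)$ in $\operatorname{gra}M$ such that

$$
\begin{aligned}
&Q\dot\xi=-w,&&\|w\|_{Q^{-1}}\le\rho,&&\|\xi-z\|_Q\le3\overline\sigma\rho,\\
&Q_0\dot\zeta=-\widetilde w,&&\|\widetilde w\|_{Q^{-1}}\le\|\dot\zeta\|_{Q_0}\le\rho,&&\|\zeta-\widetilde z\|_Q\le\kappa\sigma\rho\le\overline\sigma\rho.
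\end{aligned}
$$

Set $e=\xi-\zeta$. Since $\langle w-\widetilde w\mid z-\widetilde z\rangle\ge0$,

$$
\begin{aligned}
\frac12\frac{d}{d\tau}\|e\|_Q^2&=-\langle w-\widetilde w\mid e\rangle-\langle(Q-Q_0)\dot\zeta\mid e\rangle\\
&\le\langle w-\widetilde w\mid(z-\xi)-(\widetilde z-\zeta)\rangle+(\kappa^2-1)\rho\|e\|_Q\\
&\le8\overline\sigma\rho^2+(\kappa^2-1)\rho\|e\|_Q.
\end{aligned}
$$

Let $T=3\lambda N$, and let $\overline e$ be the maximum of $\|e\|_Q$ on $[0,T]$. As $\|e(0)\|_Q\le3\overline\sigma\rho$, integration gives

$$\overline e^{\,2}\le9\overline\sigma^2\rho^2+16\overline\sigma T\rho^2+2(\kappa^2-1)\rho T\,\overline e.$$

Using $T=3\sigma h$ and $\kappa^2-1\le3(\kappa-1)$, we obtain

$$\overline e\le\sigma\rho\big(3\chi+7\sqrt{\chi h}+18(\kappa-1)h\big). \tag{4.1}$$

By time $T$, the inertial algorithm has halved its distance three times. Thus

$$d_Q(\xi(T),Z)\le d_\nu(x_{3N},IZ)\le\tfrac18d_\nu(x_0,IZ)\le\tfrac18(\kappa R+3\overline\sigma\rho)\le\tfrac14R+\chi\sigma\rho. \tag{4.2}$$

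With $K=\lceil3h\rceil$, we also have $\|\widetilde z_{k+K}-\zeta(T)\|_{Q_0}\le\sigma\rho$. Together with (4.1), (4.2) and $\chi\ge1$, this gives

$$d_{Q_0}(\widetilde z_{k+K},Z)\le\Big(\frac14+\frac B{\sqrt k}\Big)R,\qquad B=5\chi+7\sqrt{\chi h}+18(\kappa-1)h.$$

Choosing $k=\lceil16B^2\rceil$, we conclude that

$$N(\sigma\omega,0,1)\le k+K\le48\big(25\chi^2+49\chi h+324(\kappa-1)^2h^2\big)+3h+2,$$

which implies the claim. □

Combining the two bounds gives (1.2).

**Proposition 4.3** *With $C=10^5$,*

$$N_0\le N(\underline\sigma\omega,0,1)\le C\big(1+\overline vN+(\overline v-\underline v)^2N^2\big).$$

*Proof.* If $\overline v>2\underline v$, then $\overline v\le2(\overline v-\underline v)$ and Proposition 4.1 suffices. Otherwise, apply Proposition 4.2 with $\sigma=\underline\sigma$ and $\kappa=\chi=\overline v/\underline v\le2$. In this case $h=\overline vN$ and $(\kappa-1)h\le2(\overline v-\underline v)N$. □

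**Corollary 4.4** *The following hold.*

(i) *If $\varepsilon_1=\dots=\varepsilon_m$, then $N_0\le3CN$.*

(ii) *If every $L_i^*L_i$ is a multiple of $\mathrm{Id}$, then $N_0\le CN/(1-\overline\varepsilon)$.*

(iii) *If each $A_i$ is the normal cone operator of a closed affine subspace or a bounded skew-adjoint linear operator, then $N_0\le8N$.*

*Proof.*

(i) Here $\overline v=\underline v\le2$.

(ii) Both $\|Ly\|^2$ and $\|Ly\|_Q^2=\sum_i\omega_i\sigma_i^2\|L_iy\|_i^2$ are multiples of $\|y\|^2$. So Proposition 4.2 applies with $\kappa=1$ and some $\sigma\in[1,\overline\sigma]$. Moreover, $\chi^2+\chi h\le3\overline\sigma^2N\le6N/(1-\overline\varepsilon)$.

(iii) The last term of (3.3) now vanishes. Hence one step from $x$ lowers $d_\nu(\cdot,IZ)^2$ by exactly $\lambda(2-\lambda)\|r\|^2+\lambda\|d\|_\Delta^2$, which is at most $4\rho(x)^2$. Start from $x=(t,J_{\boldsymbol A}t)$, for which $d=0$. We get

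$$\tfrac34d_{\mathrm{Id}}(t,Z)^2\le\tfrac34d_\nu(x,IZ)^2\le4N\|r\|^2.$$

The step with parameters $(\omega,0,1)$ is $t\mapsto t+r$. By (3.3), it multiplies $d_{\mathrm{Id}}(t,Z)^2$ by at most $1-3/(16N)$. After $8N$ steps the factor is below $e^{-3/2}<1/4$. □

**Remark 4.5** The results of this section remain true if halving is only required near a given fixed point $Iz^*$ and, without inertia, near the corresponding fixed point. Indeed, the auxiliary states in the proofs tend to $Iz^*$ when $t_0$ tends to the latter point, and balls centered at fixed points are invariant.

## 5 Lower bounds in convex optimization

In this section, $\lambda\in\,]0,2[$ and $\varepsilon$ are fixed, $E=\mathcal G$, and $A_i=\partial f_i$. We number the blocks so that $v_1=\overline v$ and, if $\overline v>\underline v$, $v_2=\underline v$. Blocks that are not mentioned are zero spaces. The inertial algorithm uses the weights $\mathbf 1=(1,\dots,1)$.

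**Lemma 5.1** *Consider finite-dimensional problems depending on $\theta\ge0$, with $L$ fixed, whose iteration maps $U_\theta$ are linear and differentiable in $\theta$ at $0$. Let $Z_0$ be the set $Z$ for $\theta=0$. For $z\in Z_0$, let $w_\theta(z)$ be the vector $w$ of the state $Iz$. Define $F\colon Z_0\to Z_0$ by*

$$(\forall\widehat z\in Z_0)\qquad\langle QFz\mid\widehat z\rangle=-\lambda\lim_{\theta\downarrow0}\theta^{-1}\langle w_\theta(z)\mid\widehat z\rangle.$$

*Then, for every $\tau>0$, the operator norms satisfy $\|U_{\tau/N}^N\|_\nu\to\|e^{\tau F}\|_Q$. If this limit is below $1/2$, then for large $N$ the problem with $\theta=\tau/N$ has $Z=\{0\}$ and $N(\mathbf 1,\varepsilon,\lambda)\le N$.*

*Proof.* Since $\lambda<2$, (3.3) shows that the nonexpansive map $U_0$ has no eigenvalue of modulus one other than $1$. So $U_0^n$ tends to the orthogonal projection $\Pi$ onto $IZ_0$. Let $U_0'$ be the derivative at $\theta=0$. Lemma 3.1(ii) gives $\Pi U_0'Iz=IFz$ on $Z_0$. It remains to apply Lemma A.1. □

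The property $Z=\{0\}$ does not depend on the weights. The next lemma gives the obstruction for the algorithm without inertia. It reduces to the known case of two lines [3].

**Lemma 5.2** *Fix any weights. Suppose that $\mathcal H=\mathcal H^\circ\times\mathbb R$ is an orthogonal decomposition of a finite-dimensional space, that $L=(L^\circ,\ell)$ with $L^\circ$ injective, and that*

$$\sum_if_i(x_i)=\iota_W(x^\circ)+\gamma s^2\qquad\text{for }x=(x^\circ,s),$$

*where $W$ is a subspace and $\gamma\ge0$. Suppose that $W$ and $D^\circ=\operatorname{ran}L^\circ$ have a principal angle $\theta\in\,]0,\pi/2[$ of multiplicity at least two. Then there is $t_0\ne0$ whose iterates with $\varepsilon=0$ satisfy $\|t_n\|\ge(\cos\theta)^n\|t_0\|$, for every sequence of real relaxation parameters.*

*Proof.* The vectors $y$ such that $P_{D^\circ}P_WL^\circ y=(\cos^2\theta)L^\circ y$ form a space of dimension at least two. Choose a nonzero one with $\ell(y)=0$, and set $a=L^\circ y$. Then

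$$(a,0)\in D,\qquad(P_Wa-(\cos^2\theta)a,\ 0)\in D^\perp.$$

The plane $\operatorname{span}\{a,P_Wa\}\times\{0\}$ is therefore invariant under $P$ and $J_{\boldsymbol A}$. They act on it as projections onto two lines at angle $\theta$. On this plane, a step with relaxation $\mu$ is $(1-\mu/2)\mathrm{Id}$ plus $\mu/2$ times a rotation by $2\theta$. It multiplies squared norms by $1-\mu(2-\mu)\sin^2\theta\ge\cos^2\theta$. □

Since $(\cos\theta)^{2n}\ge1-n\theta^2$, we have

$$(\cos\theta)^n\le\tfrac12\quad\Rightarrow\quad n\ge\frac3{4\theta^2}. \tag{5.1}$$

Let $(\mathsf e_1,\mathsf e_2)$ be the canonical basis of $\mathbb R^2$ and let $V_\theta=\mathbb R(\cos\theta,\sin\theta)$. For $b\in\mathbb R^2$, let $\Omega(v_1,v_2,b)$ be the $4\times4$ matrix of the system

$$\dot\xi_j=v_j\beta_j-b_j(b_1\xi_1+b_2\xi_2),\qquad\dot\beta_j=-v_j\xi_j\qquad(j=1,2).$$

**Proposition 5.3** *Suppose that $\overline v>\underline v$. There is $c>0$ such that, for every large $N$, some linearly constrained convex quadratic problem with $\mathcal G=\mathbb R^2$ satisfies*

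$$N(\mathbf 1,\varepsilon,\lambda)\le N\qquad\text{and}\qquad N_0\ge cN^2.$$

*If $\overline v\le5\underline v$, which holds whenever $\overline\varepsilon\le12/13$, one can take $c=(\overline v-\underline v)^2/768$.*

*Proof.* Set

$$a=\frac{v_1-v_2}2,\qquad b_j=\Big(\frac{4av_j}{v_1+v_2}\Big)^{1/2},\qquad\ell(y)=b_1\sigma_1y_1+b_2\sigma_2y_2.$$

Let $\eta>0$, to be fixed below. Take $\mathcal H_1=\mathbb R^2\times\mathbb R$, $\mathcal H_2=\mathbb R^2$, and

$$
\begin{aligned}
L_1y&=(y_1\mathsf e_1,\ \eta\ell(y)),&f_1(x,s)&=\iota_{V_\theta}(x)+\frac{\theta s^2}{2\lambda\eta^2},\\
L_2y&=y_2\mathsf e_1,&f_2&=\iota_{V_\theta}.
\end{aligned}\tag{5.2}
$$

For all weights, the principal angle $\theta$ in Lemma 5.2 is double.

We now compute $F$. The resolvents are smooth in $\theta$. The space $Z_0$ consists of the vectors

$$z=L\alpha+\big((\beta_1\mathsf e_2,0),\ \beta_2\mathsf e_2\big),\qquad\alpha,\beta\in\mathbb R^2,$$

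and

$$\|z\|_Q^2=\sum_{j}(\sigma_j^2\alpha_j^2+\beta_j^2)+\sigma_1^2\eta^2\ell(\alpha)^2.$$

For the state $Iz$, we have $(p,u)\to(Pz,P^\perp z)$ as $\theta\downarrow0$, and

$$\langle w\mid\widehat z\rangle=\langle u\mid P\widehat z\rangle+\langle p\mid P^\perp\widehat z\rangle.$$

In the $j$-th plane, $p=\alpha_j'(\cos\theta,\sin\theta)$ and $u=\beta_j'(-\sin\theta,\cos\theta)$, with $\alpha_j'\to\alpha_j$ and $\beta_j'\to\beta_j$. In the coordinate $s$, $u=\theta p/(\lambda\eta^2)$. It follows that

$$\langle QFz\mid\widehat z\rangle=\lambda\sum_{j}(\beta_j\widehat\alpha_j-\alpha_j\widehat\beta_j)-\ell(\alpha)\ell(\widehat\alpha). \tag{5.3}$$

Use the coordinates $\xi_j=\sigma_j\alpha_j$ and $\beta_j$. As $\eta\to0$, the norm $\|\cdot\|_Q$ tends to the Euclidean norm and $F$ tends to $\Omega=\Omega(v_1,v_2,b)$. The characteristic polynomial of $\Omega$ is

$$(X^2+v_1^2)(X^2+v_2^2)+X\big(b_1^2(X^2+v_2^2)+b_2^2(X^2+v_1^2)\big)=(X^2+2aX+v_1v_2)^2.$$

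Its roots have negative real parts, so $\|e^{\tau\Omega}\|<1/2$ for some $\tau>0$. Fix $\eta$ so small that $\|e^{\tau F}\|_Q<1/2$, and take $\theta=\tau/N$. For large $N$, Lemma 5.1 gives $N(\mathbf 1,\varepsilon,\lambda)\le N$ and $Z=\{0\}$. Lemma 5.2 and (5.1) then give $N_0\ge3N^2/(4\tau^2)$.

Finally, suppose that $v_1\le5v_2$. Then $a^2\le v_1v_2$, so all eigenvalues of $\Omega$ have real part $-a$. Let $S$ be the strictly triangular part of a complex Schur form of $\Omega$. The symmetric part of $\Omega$ has Frobenius norm $b_1^2+b_2^2=4a$. Hence $16a^2=4a^2+\frac12\|S\|_{\mathrm F}^2$, and $\|S\|\le5a$. The Duhamel expansion in $S$ stops at order three, which gives, as in [22],

$$\|e^{\tau\Omega}\|\le e^{-a\tau}\sum_{j=0}^3\frac{(5a\tau)^j}{j!}.$$

For $\tau=12/a$, the right-hand side is $37861\,e^{-12}<1/2$, and $3/(4\tau^2)=(v_1-v_2)^2/768$. □

When $\underline v$ is much smaller than $\overline v$, the second oscillation in (5.2) is too slow to give the right constant. We then put both oscillations in block 1, and use block 2 only to slow one of them down.

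**Proposition 5.4** *There is an absolute constant $c>0$ with the following property. If $\overline v>5\underline v$, then for every large $N$ some linearly constrained convex quadratic problem in separable Hilbert spaces satisfies $N(\mathbf 1,\varepsilon,\lambda)\le N$ and $N_0\ge c\,\overline v^2N^2$.*

*Proof.* Let $(g,g')$ be either $(\sqrt3\,\sigma_1/\sigma_2,\,0)$ or $(0,\sqrt3)$. Set $k=\sigma_1^2+g^2\sigma_2^2$ and $k'=1+g'^2$. In both cases $kk'=4\sigma_1^2$. For $\varphi\in[1,4/3]$ and small $\theta$, let $\theta'=\arcsin(\varphi\sin\theta)$. On $\mathcal G=\mathbb R^3$, set $\ell(y)=\sqrt{v_1}(\sigma_1y_1+\sqrt k\,y_2)$ and

$$
\begin{aligned}
L_1y&=(y_1\mathsf e_1,\ y_2\mathsf e_1+g'y_3\mathsf e_2,\ \eta\ell(y)),&f_1(x,x',s)&=\iota_{V_\theta}(x)+\iota_{V_{\theta'}}(x')+\frac{\theta s^2}{2\lambda\eta^2},\\
L_2y&=(gy_2,\ y_3),&f_2&=\iota_{V_0}.
\end{aligned}\tag{5.4}
$$

Our problem is the Hilbert direct sum of (5.4) over both choices of $(g,g')$ and all rational $\varphi\in[1,4/3]$. Its operator $L$ is bounded and bounded below, so $D$ is closed. The algorithms act separately on the summands.

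*With inertia.* For one summand, $Z_0$ consists of the vectors

$$z=L(\alpha_1,\alpha_2,0)+\big((\beta_1\mathsf e_2,\beta_2\mathsf e_2,0),\ -g'\beta_2\mathsf e_2\big),$$

and

$$\|z\|_Q^2=\sigma_1^2\alpha_1^2+\beta_1^2+k\alpha_2^2+k'\beta_2^2+\sigma_1^2\eta^2\ell(\alpha_1,\alpha_2,0)^2.$$

Formula (5.3) holds with its term $j=2$ multiplied by $\varphi$. Indeed, block 2 contributes nothing, since there $p$ and $P\widehat z$ lie in $V_0$, while $u$ and $P^\perp\widehat z$ lie in $V_0^\perp$. In the coordinates $(\sigma_1\alpha_1,\beta_1,\sqrt k\,\alpha_2,\sqrt{k'}\beta_2)$, $F$ therefore tends to $v_1\Omega_\varphi$ as $\eta\to0$, uniformly in $\varphi$, where $\Omega_\varphi=\Omega(1,\varphi/2,(1,1))$.

The matrix $\Omega_\varphi$ is dissipative. An eigenvector with a purely imaginary eigenvalue would satisfy $\xi_1+\xi_2=0$, and so would be an eigenvector of the skew part. As $0<\varphi/2<1$, exactly one of $\xi_1,\xi_2$ would then be nonzero, a contradiction. Thus $\|e^{\tau\Omega_\varphi}\|$ decreases to $0$. By Dini's theorem, there is an absolute $\tau_*$ with $\|e^{\tau_*\Omega_\varphi}\|\le1/4$ for all $\varphi\in[1,4/3]$.

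Set $\tau=\tau_*/v_1$, fix $\eta$ so that $\|e^{\tau F}\|_Q\le1/3$ in all cases, and take $\theta=\tau/N$. The map $U_\theta$ is smooth in $(\theta,\varphi)$, and $U_0$ does not depend on $\varphi$. Lemma A.1 therefore applies along every convergent sequence $(\varphi_N)$, so the limit in Lemma 5.1 is uniform in $\varphi$. For large $N$, the direct sum thus has $\|U^N\|_\nu\le1/2$ and $Z=\{0\}$.

*Without inertia.* Fix any weights, and let $\varrho=\omega_2/\omega_1$. The variable $y_1$ contributes the principal angle $\theta$. The variables $y_2,y_3$ contribute the principal angles between the planes

$$\operatorname{span}\{(\mathsf e_1,g\mathsf e_1),\ (g'\mathsf e_2,\mathsf e_2)\}\qquad\text{and}\qquad V_{\theta'}\times V_0.$$

Their sines are the singular values of the projection of the first plane onto the orthogonal complement of the second. In orthonormal bases, this projection has the columns

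$$\frac{(-\sin\theta',\ 0)}{\sqrt{1+g^2\varrho}}\qquad\text{and}\qquad\frac{(g'\cos\theta',\ \sqrt\varrho)}{\sqrt{g'^2+\varrho}}.$$

Since $gg'=0$, the squares of the entries add up to $1+\det^2$. The singular values are therefore $1$ and

$$|\det|=\frac{\varphi\sin\theta}{\varphi_*},\qquad\varphi_*^2=(1+g^2\varrho)(1+g'^2/\varrho).$$

Take the first choice of $(g,g')$ if $\varrho\le\sigma_2/\sigma_1$, and the second otherwise. Then $1\le\varphi_*^2\le1+3\sigma_1/\sigma_2<8/5$, so $\varphi_*\in[1,4/3]$.

For $\varphi=\varphi_*$ the angle $\theta$ is double. By Lemma 5.2, the $n$-th power of the iteration map then has norm at least $(\cos\theta)^n$. By continuity in $\varphi$, the supremum of these norms over rational $\varphi$ is also at least $(\cos\theta)^n$. Hence (5.1) gives $N_0\ge3v_1^2N^2/(4\tau_*^2)$. □

The linear term of (1.2) is attained by a standard example with two curvatures (compare [10]).

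**Proposition 5.5** *For every large $N$, some convex quadratic problem with $\mathcal G=\mathbb R$ satisfies $N(\mathbf 1,\varepsilon,\lambda)\le N$ and $N_0\ge\overline vN/4$.*

*Proof.* Take $L_1y=y\mathsf e_1$ and $f_1(x)=\sigma_1(\theta x_1^2+x_2^2/\theta)/2$, with $f_1=\iota_{V_0}$ for $\theta=0$. The resolvent is smooth in $\theta$, and $Z_0=\mathbb R^2$. For $z=(\alpha,\beta)$, we have $\|z\|_Q^2=\sigma_1^2\alpha^2+\beta^2$ and $w_\theta(z)/\theta\to(\sigma_1\alpha,\beta/\sigma_1)$. So $F=-v_1\mathrm{Id}$, and Lemma 5.1 applies with $\theta=1/(v_1N)$.

Without inertia and with relaxation $\mu\le2$, the iteration is diagonal. Its entries are $1-\mu s/(1+s)$ for $s=\theta\sigma_1/\omega_1$ and $s=\theta\omega_1/\sigma_1$. One of them is at least $1-2\theta$, whence $N_0\ge1/(4\theta)$. □

Propositions 4.3 and 5.3–5.5 together answer the question raised in the introduction.

**Corollary 5.6** *Let $\lambda\in\,]0,2[$ and $\varepsilon\in[0,1[^m$. Let $S(N)$ be the supremum of $N_0$ over all problems (1.1) for which $N(\omega,\varepsilon,\lambda)\le N$ for some $\omega$. There are absolute constants $c,C>0$ such that, for all $N$ above a threshold depending on $(\varepsilon,\lambda)$,*

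$$c\le\frac{S(N)}{1+\overline vN+(\overline v-\underline v)^2N^2}\le C.$$

*The same holds if the supremum is restricted to linearly constrained convex quadratic problems.*

## 6 Connections with other parallel splitting algorithms

PPXA [4] is the case $L_i=\mathrm{Id}$ and $\varepsilon=0$. By Corollary 4.4(ii), adding inertia to it gains at most a factor $C/(1-\overline\varepsilon)$. For fixed $\varepsilon$, an unbounded gain therefore needs both features which PPXA+ adds to PPXA: general linear operators, and inertia that varies from block to block.

For $\lambda=1$, (2.1) is a proximal ADMM [17, Proposition 6.3]. The $i$-th subproblem has the penalty $\omega_i$ and the proximal term $\frac12\omega_i\delta_i\|\cdot-p_{i,n-1}\|_i^2$. SDMM [19] is the case without proximal terms. Proposition 5.3 shows that a proximal term on a single block, although not needed to solve any subproblem, can outperform every constant choice of penalties by an arbitrarily large factor.

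This separation also holds for asymptotic rates, so it does not depend on the norm. Take $\lambda=1$ and $\varepsilon=(0,3/4)$ in (5.2). By Lemma A.1, the spectral radius of $U_\theta$ is $1-a_\eta\theta+o(\theta)$, where $a_\eta\to1/4$ as $\eta\to0$. Without inertia, Lemma 5.2 excludes any rate better than $\cos\theta=1-\theta^2/2+o(\theta^2)$, even with varying relaxation parameters.

The experiment in [17, Section 7] uses a common inertia parameter, which is the setting of Corollary 4.4(i). Our constants are large and do not exclude useful gains there. The examples of Section 5 rely on two angles being equal, as happens for identical subsystems, and we make no claim about typical problems.

## Appendix

The following is a discrete, finite-dimensional form of a classical averaging result [13].

**Lemma A.1** *Let $U$ and $(U_N)_{N\ge1}$ be linear operators of norm at most one on a Euclidean space. Suppose that $U^n\to\Pi$ and $N(U_N-U)\to K$. Then $U_N^N\to e^{\Pi K\Pi}\Pi$.*

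*Proof.* The operator $\Pi$ is a projection onto $\operatorname{Fix}U$, and $\mathrm{Id}-U$ has an inverse $H$ on $\ker\Pi$.

If $x\in\ker\Pi$, then $\limsup_N\|U_N^Nx\|\le\|U^jx\|$ for every $j$. Hence $U_N^Nx\to0$.

If $x\in\operatorname{ran}\Pi$, set $y(\tau)=e^{\tau\Pi K\Pi}x$ and

$$y_n=\big(\mathrm{Id}+N^{-1}H(\mathrm{Id}-\Pi)K\big)\,y(n/N).$$

Since $UH=H-\mathrm{Id}$ on $\ker\Pi$, we have, uniformly for $0\le n<N$,

$$U_Ny_n=y_n+N^{-1}\Pi Ky(n/N)+o(1/N)=y_{n+1}+o(1/N).$$

As $\|U_N\|\le1$, these errors add up to $U_N^Ny_0-y_N=o(1)$. Finally, $y_0\to x$ and $y_N\to y(1)$. □

## References

[1] V. A. Adona, M. L. N. Gonçalves, and J. G. Melo. Iteration-complexity analysis of a generalized alternating direction method of multipliers. arXiv:1705.06191, 2017.

[2] P. Barooah, P. G. Mehta, and J. P. Hespanha. Mistuning-based control design to improve closed-loop stability margin of vehicular platoons. *IEEE Trans. Automat. Control*, 54:2100–2113, 2009.

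[3] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang. The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *J. Approx. Theory*, 185:63–79, 2014.

[4] P. L. Combettes and J.-C. Pesquet. A proximal decomposition method for solving convex variational inverse problems. *Inverse Problems*, 24, art. 065014, 2008.

[5] W. Deng and W. Yin. On the global and linear convergence of the generalized alternating direction method of multipliers. *J. Sci. Comput.*, 66:889–916, 2016.

[6] J. Eckstein. Some saddle-function splitting methods for convex programming. *Optim. Methods Softw.*, 4:75–83, 1994.

[7] J. Eckstein and D. P. Bertsekas. On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Programming*, 55:293–318, 1992.

[8] M. Fazel, T. K. Pong, D. Sun, and P. Tseng. Hankel matrix rank minimization with applications to system identification and realization. *SIAM J. Matrix Anal. Appl.*, 34:946–977, 2013.

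[9] E. Ghadimi, A. Teixeira, I. Shames, and M. Johansson. Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems. *IEEE Trans. Automat. Control*, 60:644–658, 2015.

[10] P. Giselsson. Tight linear convergence rate bounds for Douglas-Rachford splitting and ADMM. arXiv:1503.00887, 2015.

[11] D. Han, D. Sun, and L. Zhang. Linear rate convergence of the alternating direction method of multipliers for convex composite programming. *Math. Oper. Res.*, 43:622–637, 2018.

[12] Y. Kobayashi. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan*, 27:640–665, 1975.

[13] T. G. Kurtz. A limit theorem for perturbed operator semigroups with applications to random evolutions. *J. Funct. Anal.*, 12:55–67, 1973.

[14] M. Li, D. Sun, and K.-C. Toh. A majorized ADMM with indefinite proximal terms for linearly constrained convex composite optimization. *SIAM J. Optim.*, 26:922–950, 2016.

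[15] D. R. Luke, M. Teboulle, and N. H. Thao. Necessary conditions for linear convergence of iterated expansive, set-valued mappings. *Math. Programming*, 180:1–31, 2020.

[16] R. H. Nochetto, G. Savaré, and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.*, 53:525–589, 2000.

[17] J.-C. Pesquet and N. Pustelnik. A parallel inertial proximal optimization method. *Pacific J. Optim.*, 8(2), 2012.

[18] C. Poon and J. Liang. Geometry of first-order methods and adaptive acceleration. arXiv:2003.03910, 2020.

[19] S. Setzer, G. Steidl, and T. Teuber. Deblurring Poissonian images by split Bregman techniques. *J. Vis. Commun. Image Represent.*, 21:193–199, 2010.

[20] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 7:323–345, 1999.

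[21] J. E. Spingarn. Partial inverse of a monotone operator. *Appl. Math. Optim.*, 10:247–265, 1983.

[22] C. Van Loan. The sensitivity of the matrix exponential. *SIAM J. Numer. Anal.*, 14:971–981, 1977.
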